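# Sharp Gain Limits of Prescribed-Time Safety for a Chain of Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed-time safety filter of Abel, Steeves, Krstić and Janković lets a chain of $n$ integrators approach the barrier like $e^{-c/(T-t)}$, using a feedback gain of order $(T-t)^{-2n}$. We determine how much of this growth is needed. For $n\ge2$ and linear backstepping filters with arbitrary smooth nonnegative barrier gains, the least exponent is $n+1$. The threshold for the gain on the constrained state is exactly $\frac43\,n!\,c\,(T-t)^{-(n+1)}$. The exponent $2n$ cannot be lowered while the barrier gains remain comparable to one another, so our designs raise them in turn. One design approaches the threshold. Another, with a larger constant, keeps every feedback gain positive and $O((T-t)^{-(n+1)})$ near $T$. Both retain safety and infinitely soft landing. When the feedback gains are capped by a large $N$ and the barrier gains may change sign, a safe override attains the terminal contraction $e^{-(1+o(1))NT/n}$, which is optimal among all linear feedbacks. All results concern the exact, disturbance-free model.

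## I. Introduction

### A. Backstepping CBFs with time-varying gains

A constraint of high relative degree is usually enforced through a chain of control barrier functions (CBFs), each of which limits how fast the preceding one may decay. This chain appears in the nonovershooting design of Krstić and Bement [3] and in exponential and high-order CBFs [4], [5].

Abel et al. [1], [2] combined it with the growing gains of prescribed-time stabilization [6] to obtain prescribed-time safety (PTSf). Their filter keeps the system off the barrier before a terminal time $T$. If the override stays engaged, the output arrives at the barrier at time $T$ with all its derivatives vanishing, which they call an "infinitely-soft" landing.

In [1], each link of the chain has a *barrier gain* proportional to $(T-t)^{-2}$. These gains multiply, so the *feedback gain* on the constrained state grows like $(T-t)^{-2n}$. The infinite-horizon design [7] gives the links different powers of one increasing function, so its gains also grow together. The homogeneous filters of [8] use nonlinear feedback instead and lie outside the class studied here.

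### B. Known limits on prescribed-time gains

Shakouri [9] showed, under a regularity hypothesis, that linear prescribed-time convergence requires unbounded coefficients. Aldana-López et al. [10] established limitations under measurement noise.

The closest published converse that we know is due to Abdel Aal et al. [11]. They show that $\|\dot x\|\le\ell(t)\|x\|$ allows a contraction of at best $\exp(-\int\ell)$. For the landing of [1], this only demands growth of order $(T-t)^{-2}$, whatever $n$ is. They leave open the contraction that an integrator chain can attain under a given envelope $\ell$.

### C. Staggered barrier gains

For nonnegative barrier gains, which is the usual CBF requirement, we close the gap between the exponents $2$ and $2n$. The answer is $n+1$, and we find the exact constant for the gain on the constrained state. The lower bound holds as soon as one filtered trajectory, under any nominal input, approaches the barrier at the stated rate.

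The designs rest on the following observation. The feedback gain involves the product of the barrier gains at one instant. The decay depends on their integrals, provided that they act in order from the input toward the output. It is therefore enough to make one barrier gain large at a time.

The same principle answers the question of [11] for linear feedback, to leading exponential order. That time variation can spread damping over all directions is known from vibrational control [12] and stabilization by rotation [13]. Here it is done through a single input while every barrier function stays positive.

## II. Problem Description and Preliminaries

### A. Problem Description

Let $n\ge2$ and consider
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=u,\qquad y=x_1,\qquad t\in[0,T).$$
Safety means $y(t)<0$. Given smooth barrier gains $\gamma_1,\dots,\gamma_n:[0,T)\to\mathbb R$, set $\alpha_0=0$ and
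$$h_i=-x_i+\alpha_{i-1},\qquad \alpha_i=\gamma_ih_i+\dot\alpha_{i-1},\qquad u=\min\{u_{\rm nom},\alpha_n\},\tag{1}$$
where $u_{\rm nom}$ is locally integrable. Then
$$\dot h_i=-\gamma_ih_i+h_{i+1}\quad(1\le i\le n),\qquad h_{n+1}:=\alpha_n-u\ge0.\tag{2}$$
The override is $\alpha_n=-\sum_jk_j(t)x_j$. With $D=d/dt$, the feedback gains $k_j$ are given by
$$L:=(D+\gamma_n)\cdots(D+\gamma_1)=D^n+\sum_{j=1}^nk_jD^{j-1}.\tag{3}$$

Write $s=T-t$. For $c,q>0$, we say that the filter *lands at rate $(c,q)$* if every solution of the loop $u=\alpha_n$ satisfies
$$y^{(r)}(t)=O\big(e^{-cs^{-q}}\big)\quad\text{as }t\to T,\qquad r=0,1,2,\dots$$
Such a landing is infinitely soft.

The design of [1] takes $\gamma_i=c_iT^2s^{-2}$. When all $c_i>0$, it lands at rate $(c,1)$ for every $c<T^2\min_ic_i$, and $k_1\sim c_1\cdots c_nT^{2n}s^{-2n}$. We ask how small the feedback gains can be at a given rate.

### B. Preliminaries

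We write $q^{\overline r}=q(q+1)\cdots(q+r-1)$, $\Gamma_i(t)=\int_0^t\gamma_i$ and $a^+=\max\{a,0\}$. Norms are Euclidean. The letter $C$ denotes constants independent of $t$, and $f\asymp g$ means that $f/g$ lies between two positive constants near $T$.

The barrier gains are *compatible* with $x(0)$ if $h_i(0)>0$ for $1\le i\le n$. In that case (2) gives, by downward induction,
$$h_i(t)\ge h_i(0)e^{-\Gamma_i(t)}>0.\tag{4}$$
So compatible gains, of either sign, ensure safety under every nominal input.

Whenever $y(0)<0$, compatibility can be arranged as in [1], [3]. Take the gains constant near $t=0$. Then $h_{i+1}(0)$ equals $\gamma_ih_i(0)$ plus terms independent of $\gamma_i,\dots,\gamma_n$, so it suffices to choose $\gamma_1,\gamma_2,\dots$ successively large.

A smooth convex combination joins these constants to any gains defined near $T$. It preserves positivity and the landing rate, since the latter concerns all solutions. We therefore only need to construct gains near $T$.

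## III. $N$th-Order Chain-of-Integrators Limits and Designs

Define
$$\theta=1-\Big(\frac q{q+1}\Big)^{q+1},\qquad \kappa^*=\frac{c\,q^{\overline n}}{\theta}.$$
For $q=1$, the case of [1], we have $\kappa^*=\frac43\,n!\,c$.

**Theorem 1.** Let $n\ge2$, $c,q>0$ and $y(0)<0$.

(a) Suppose that the barrier gains are nonnegative and compatible, and that $y(t)=O(e^{-cs^{-q}})$ under (1) for some nominal input. Then
$$\limsup_{t\to T}\,s^{n+q}k_1(t)\ge\kappa^*.$$

(b) For every $\kappa>\kappa^*$ there are positive compatible barrier gains such that the filter lands at rate $(c,q)$ and $k_1(t)=\kappa s^{-(n+q)}$ near $T$.

(c) If, in addition to the hypotheses of (a), $\gamma_i\ge\delta\gamma_1$ for all $i$ and some $\delta\in(0,1]$, then
$$\limsup_{t\to T}\,s^{n+nq}k_1(t)\ge(\delta cq)^n.$$

*Remark 1.* Parts (a) and (b) match. Along a solution of the override loop in (b), $\alpha_n=y^{(n)}$ is bounded, so a large constant nominal input produces that solution under (1). Part (c) shows that no other choice of a common blow-up function improves the exponent $2n$ of [1].

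Part (b) optimizes $k_1$ alone. The next design gives up the best constant and controls all the feedback gains.

**Theorem 2.** Let $n\ge2$, $c,q>0$ and $y(0)<0$. There are positive compatible barrier gains such that the filter lands at rate $(c,q)$ and, near $T$,
$$k_1\asymp s^{-(n+q)},\qquad 0<k_j\le Cs^{j-1}k_1\quad(2\le j\le n).\tag{5}$$

*Remark 2.* Theorems 1(a) and 2 show that $n+q$ is the least growth exponent of the whole gain vector, for nonnegative barrier gains. Also, by (5), $\alpha_n\to+\infty$ uniformly on compact subsets of $\{x_1<0\}$. On each such set, the filter therefore passes a bounded nominal input unchanged once $t$ is close enough to $T$.

In practice gains are capped, as they are in the simulation of [1]. For a linear feedback $u=-\sum_jk_jx_j$ with gains continuous on $[0,T]$, let $\Phi$ be the matrix that maps $x(0)$ to $x(T)$.

**Theorem 3.** Let $\ell$ be smooth and positive on $[0,T]$, and let $B=\int_0^T\ell$. Every linear feedback with $|k_n|\le N\ell$ satisfies $\|\Phi\|\ge e^{-NB/n}$.

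Conversely, fix $\varepsilon\in(0,1)$ and $x(0)$ with $y(0)<0$. For all large $N$ there are compatible barrier gains, smooth on $[0,T]$ and allowed to change sign, whose override satisfies
$$1+\|k(t)\|\le N\ell(t)\ \text{ on }[0,T],\qquad \|\Phi\|\le e^{-(1-\varepsilon)NB/n}.$$

*Remark 3.* The closed loop then admits the envelope $N\ell$ in the sense of [11]. Thus linear feedback on the chain converts the fraction $1/n$ of a large gain budget into contraction, and safety costs nothing at this order. By comparison, constant gains with $|k_1|\le N$ leave a pole of modulus at most $N^{1/n}$, so that $\|\Phi\|\ge e^{-N^{1/n}T}$.

*Remark 4.* We make no claim about disturbances, noise or errors in the implemented gains. Nor do we claim a bound on the input when the override is intermittent.

## IV. Proof of Theorem 1

We first prove three lemmas. A *path* on $[\tau,t]$ is a nonincreasing function $\iota:[\tau,t]\to\{1,\dots,n\}$. Its *cost* is $\int_\tau^t\gamma_{\iota(\zeta)}(\zeta)\,d\zeta$. Let $W(t,\tau)$ be the infimum of the costs, and let $\Psi(t,\tau)$ be the transition matrix of (2) with $h_{n+1}=0$.

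**Lemma 4.** The matrix $\Psi$ is upper triangular, and for $i\le j$,
$$0\le\Psi_{ij}(t,\tau)\le\frac{(t-\tau)^{j-i}}{(j-i)!}\,e^{-W(t,\tau)}.\tag{6}$$
Suppose further that each derivative of each $\gamma_i$, including order zero, is bounded by a power of $1/s$ near $T$. If $W(t,\tau)\ge c's^{-q}-C$ near $T$ for some fixed $\tau<T$ and $c'>c$, then the filter lands at rate $(c,q)$.

*Proof.* Repeated variation of constants expresses $\Psi_{ij}$ as the integral of $e^{-\text{cost}}$ over the $j-i$ ordered jump times of a path that descends from $j$ to $i$ in unit steps. These times fill a simplex of volume $(t-\tau)^{j-i}/(j-i)!$, which gives (6).

Under the further hypotheses, every solution of the override loop has $h_i=O(e^{-c's^{-q}})$. By (2), $y^{(r)}=-h_1^{(r)}$ is a linear combination of the $h_i$ whose coefficients are polynomials in the gains and their derivatives. The margin $c'-c$ absorbs these coefficients. ∎

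**Lemma 5.** Let $J_n,J_{n-1},\dots,J_l$ be closed intervals with disjoint interiors, listed from left to right. Suppose a path defined on all of them is at least $l$ at the right end of $J_l$. Then, for some $i\ge l$, it equals $i$ throughout $J_i$.

*Proof.* Take the largest $i\ge l$ for which the path is at least $i$ at the right end of $J_i$. It is then at least $i$ on $J_i$. If $i=n$ we are done. Otherwise the path is at most $i$ at the right end of $J_{i+1}$, and hence on $J_i$. ∎

**Lemma 6.** For $r\ge1$ and $\xi\in[0,1]$, let $p_r(\xi)=\frac{q^{\overline r}}{r!}\xi^q(1-\xi)^r$. Then $p_r(\xi)\le1-\theta$, with equality for $r=1$ and $\xi=q/(q+1)$.

*Proof.* The maximizer of $p_r$ is $q/(q+r)$, which settles $r=1$. At the maximizer of $p_{r+1}$ we have $p_{r+1}/p_r=(q+r)/(q+r+1)<1$. So the maxima decrease with $r$. ∎

To relate $k_1$ to the barrier gains, apply the factors of (3) to the constant function $1$. Put $\eta_1=1$ and $\eta_{i+1}=(D+\gamma_i)\eta_i$. Then
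$$\dot\eta_i=-\gamma_i\eta_i+\eta_{i+1},\qquad \eta_2=\gamma_1,\qquad \eta_{n+1}=k_1.\tag{7}$$
In (a) and (b) we compare these functions with the derivatives of
$$U(t)=\beta s^{-q},\qquad U^{(r)}(t)=\beta q^{\overline r}s^{-q-r}.$$

### A. Proof of part (a)

Suppose the claim fails. Choose $\beta>0$ with $\beta\theta<c$ and $\limsup k_1/U^{(n)}<1$.

*Step 1: upper bounds.* Since $\gamma_i\ge0$, (7) gives, for $\tau\le t$,
$$\eta_i(t)\le e^{-(\Gamma_i(t)-\Gamma_i(\tau))}\eta_i(\tau)^++\int_\tau^t\eta_{i+1}^+.\tag{8}$$
Every $U^{(r)}$ tends to infinity. Hence $\limsup\eta_{i+1}/U^{(i)}<1$ implies $\limsup\eta_i/U^{(i-1)}<1$. Descending to $i=2$ and integrating once more, we obtain near $T$
$$\eta_3\le\ddot U,\qquad \gamma_1\le\dot U,\qquad \Gamma_1\le U.\tag{9}$$

*Step 2: both $\Gamma_1$ and $\Gamma_2$ are large.* By (4) and the hypothesis on $y=-h_1$,
$$\Gamma_1(t)\ge cs^{-q}-C.\tag{10}$$
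Integrate $h_2=\dot h_1+\gamma_1h_1$ over $[t-s,t]$. Using (4), (9) and the monotonicity of $\Gamma_2$, we get
$$s\,h_2(0)e^{-\Gamma_2(t)}\le h_1(t)+\int_{t-s}^t\gamma_1h_1\le C\big(1+U(t)\big)e^{-c(2s)^{-q}}.$$
Thus $\liminf s^q\Gamma_2(t)>0$.

*Step 3: $\gamma_1$ must repeatedly collapse.* Fix $\varepsilon>0$ and let $t_m=T-T(1+\varepsilon)^{-m}$. By Step 2, $\Gamma_2(t_m)$ grows at least exponentially in $m$, so its increments are unbounded. Hence $e^{-(\Gamma_2(t_m)-\Gamma_2(t_{m-1}))}\le\varepsilon$ for infinitely many $m$.

For large such $m$, (8) and (9) give
$$\gamma_1(t_m)\le\varepsilon\dot U(t_{m-1})+\dot U(t_m)-\dot U(t_{m-1})\le(q+2)\varepsilon\,\dot U(t_m).$$
The last step uses $\dot U(t_{m-1})/\dot U(t_m)=(1+\varepsilon)^{-q-1}\ge1-(q+1)\varepsilon$.

*Step 4: the loss after a collapse.* For $t\ge t_m$ we have $\dot\gamma_1=\eta_3-\gamma_1\gamma_2\le\ddot U$. Integrating twice from $t_m$ and using $\Gamma_1(t_m)\le U(t_m)$ yields
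$$\Gamma_1(t)\le U(t)-\big(1-(q+2)\varepsilon\big)\dot U(t_m)(t-t_m).$$
Now $\dot U(t_m)(t-t_m)=U(t)\,p_1\big(s/(T-t_m)\big)$. At the time $t$ with $s=\frac q{q+1}(T-t_m)$, Lemma 6 therefore gives
$$\Gamma_1(t)\le\big(\theta+(q+2)\varepsilon\big)\beta s^{-q}.$$
These times accumulate at $T$. For small $\varepsilon$ this contradicts (10), because $\beta\theta<c$. ∎

### B. Proof of part (b)

Take $\beta=\kappa/q^{\overline n}$, so that $U^{(n)}=\kappa s^{-(n+q)}$ and $\beta\theta>c$.

*Step 1: the gains.* Let $\lambda\in(0,\frac12)$, to be fixed below. For $m\ge1$ put
$$\sigma_m=T\lambda^m,\qquad a_m=T-\sigma_m,\qquad b_m=a_m+\lambda\sigma_m.$$
The intervals $I_m=[a_m,b_m]$ are disjoint. Give them labels $i_m$ that run cyclically through $n,n-1,\dots,2$.

Fix a smooth $\phi\ge0$ with integral one and compact support in $(0,1)$. For $2\le i\le n$ define
$$\gamma_i(t)=1+\sum_{m:\,i_m=i}\frac{P_m}{\lambda\sigma_m}\,\phi\Big(\frac{t-a_m}{\lambda\sigma_m}\Big),\qquad P_m=U(a_{m+2n+1}).$$
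Solve the linear equations (7) for $i=n,\dots,2$, with $\eta_{n+1}=U^{(n)}$ and $\eta_i(0)=U^{(i-1)}(0)$. All the $\eta_i$ are positive. Define $\gamma_1=\eta_2$. Then $k_1=U^{(n)}$, as required.

*Step 2: a lower bound on $\Gamma_1$.* The differences $\Delta_i=U^{(i-1)}-\eta_i$ satisfy
$$\dot\Delta_i=\Delta_{i+1}+\gamma_i\eta_i,\qquad \Delta_i(0)=0\quad(2\le i\le n),\qquad \Delta_{n+1}=0.$$
Hence $0<\eta_i\le U^{(i-1)}$, $\Gamma_1\le U$, and
$$U(t)-U(0)-\Gamma_1(t)=\sum_{i=2}^n\int_0^t\frac{(t-\tau)^{i-1}}{(i-1)!}\,\gamma_i(\tau)\eta_i(\tau)\,d\tau.\tag{11}$$

Outside the intervals labeled $i$ we have $\gamma_i\eta_i\le U^{(i-1)}$. By Taylor's formula, these times contribute at most $\int_0^tU=o(U(t))$ to the $i$th integral.

On an interval $I_m$ labeled $i$, (7) gives
$$\int_{I_m}\gamma_i\eta_i\le\eta_i(a_m)+\int_{I_m}\eta_{i+1}\le U^{(i-1)}(b_m).$$
For $t\ge a_m$, its contribution to the $i$th integral is thus at most
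$$\frac{(t-a_m)^{i-1}}{(i-1)!}\,U^{(i-1)}(b_m)\le(1-\lambda)^{-q-n}\,U(t)\,p_{i-1}(s/\sigma_m).$$

For the latest interval with $a_m\le t$, apply Lemma 6. For the interval $l\ge1$ places earlier, $s/\sigma_m\le\lambda^l$, so $p_{i-1}\le C_0\lambda^{ql}$ with $C_0=C_0(n,q)$. The right side of (11) is therefore at most
$$\Big[(1-\lambda)^{-q-n}\Big(1-\theta+\frac{C_0\lambda^q}{1-\lambda^q}\Big)+o(1)\Big]U(t).$$
Fix $c'\in(c,\beta\theta)$ and then take $\lambda$ small enough. We obtain
$$\Gamma_1(t)\ge c's^{-q}-C.\tag{12}$$

*Step 3: every path costs at least $\Gamma_1(t)-C$.* Given a path on $[0,t]$, choose $\tau\in[0,t]$ such that the path is at least $2$ on $[0,\tau)$ and equals $1$ on $(\tau,t]$. Its cost after $\tau$ is $\Gamma_1(t)-\Gamma_1(\tau)$. If $\tau<a_{2n+1}$, then $\Gamma_1(\tau)\le C$ and we are done.

Otherwise $\tau\in[a_M,a_{M+1})$ for some $M>2n$. The intervals $I_{M-2n},\dots,I_{M-1}$ end before $\tau$ and include a run labeled $n,\dots,2$. By Lemma 5, the path equals $i_m$ throughout one of these intervals $I_m$. Its cost before $\tau$ is then at least
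$$P_m\ge U(a_{M+1})\ge\Gamma_1(\tau).$$

Together with (12), this gives $W(t,0)\ge c's^{-q}-C$.

Finally, $\gamma_i^{(r)}=O(s^{-q-1-r})$ for $i\ge2$. Differentiating (7) and using $0<\eta_i\le U^{(i-1)}$ bounds every derivative of $\gamma_1$ by a power of $1/s$. Lemma 4 gives the landing, and Section II-B gives compatibility. ∎

### C. Proof of part (c)

Suppose $k_1\le Ks^{-n-nq}$ on some $[t',T)$, with $K>0$. Fix $c'\in(0,c)$ and let $V=c's^{-q}$. Then $k_1\le K(c'q)^{-n}\dot V^n$ on $[t',T)$.

By (10), $\Gamma_1-V\to\infty$. So there are times $t\to T$ at which $\Gamma_1-V$ attains its running maximum. For such $t$ and any $\tau\le t$, put $v=V(t)-V(\tau)$. Then
$$W(t,\tau)\ge\delta\big(\Gamma_1(t)-\Gamma_1(\tau)\big)\ge\delta v,\qquad (t-\tau)\dot V(\tau)\le v,$$
where the second inequality holds because $V$ is convex.

Apply variation of constants to (7) and use (6). Along these times,
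$$1=\eta_1(t)=o(1)+\int_{t'}^t\Psi_{1n}(t,\tau)k_1(\tau)\,d\tau\le o(1)+\frac K{(c'q)^n}\int_0^\infty\frac{v^{n-1}e^{-\delta v}}{(n-1)!}\,dv.$$
Thus $K\ge(\delta c'q)^n$. Letting $c'\uparrow c$ finishes the proof. ∎

## V. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Here all $n$ gains take turns. The inactive gains rise near each handover, which keeps the derivative terms in (3) small relative to the products.

*Step 1: the gains.* For $s\le\min\{1,T\}$ define
$$\omega=\ln\frac1s,\qquad \rho=\big(\sin^2\pi\omega+s^{2q/n}\big)^{1/2},\qquad w=s\rho,\qquad z=\rho^ns^{-q}=w^ns^{-(n+q)}.$$
Then $w\le\sqrt2\,s$ and $z\ge1$, with $z=1$ when $\omega$ is an integer.

Fix a smooth nondecreasing $F$ with $F=1$ on $[1,2]$ and $F(z)=z$ for $z\ge3$. It satisfies $z/3\le F(z)\le3z$. Label the slots $m\le\omega\le m+1$ cyclically by $n,n-1,\dots,1$. For a constant $b\ge1$, let
$$\gamma_i=\begin{cases}bF(z)/w&\text{on slots labeled }i,\\ b/w&\text{on the other slots.}\end{cases}$$
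These gains are smooth, since $F(z)=1$ near the ends of each slot.

*Step 2: derivative bounds.* Let $\mathcal M$ be the class of smooth positive functions with $|f^{(r)}|\le C_rfw^{-r}$ for all $r$. By the Leibniz and chain rules, $\mathcal M$ is closed under products and real powers. It contains $s$.

We have $|D^r\sin\pi\omega|\le C_r\rho w^{-r}$ for every $r\ge0$. For $r=0$ this is immediate. For $r\ge1$ it follows from $s^{-r}=\rho^rw^{-r}$ and $\rho\le\sqrt2$. Hence $\rho^2\in\mathcal M$, and so $w,z\in\mathcal M$.

Since $z^r|F^{(r)}(z)|\le C_rF(z)$, the chain rule also gives $F(z)\in\mathcal M$. Therefore
$$|\gamma_i^{(r)}|\le C_r\gamma_iw^{-r},\qquad \gamma_i\ge b/w,\tag{13}$$
with $C_r$ independent of $b$.

*Step 3: the feedback gains.* Let $p=n+1-j$. Expanding (3) writes $k_j$ as a fixed finite sum of terms
$$\prod_{i\in A}\gamma_i^{(r_i)},\qquad A\subset\{1,\dots,n\},\qquad |A|+\sum_{i\in A}r_i=p.$$
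The terms without derivatives add up to the elementary symmetric polynomial $S_p(\gamma_1,\dots,\gamma_n)$.

For a term with $r=\sum r_i\ge1$, enlarge $A$ to a set $A'$ of size $p$. By (13), the modulus of the term is at most
$$Cw^{-r}\prod_{i\in A}\gamma_i\le Cb^{-r}\prod_{i\in A'}\gamma_i\le \frac Cb\,S_p.$$
So $\frac12S_p\le k_j\le2S_p$ for large $b$. At most one gain differs from $b/w$ at any time, so for fixed $b$,
$$k_j\asymp F(z)\,w^{-p}\asymp w^{j-1}s^{-(n+q)}.$$
This proves (5).

*Step 4: the landing.* If slot $m$ has label $i$, then $dt=s\,d\omega$ gives
$$\int_{\text{slot }m}\gamma_i\,dt\ge\frac b3\int_m^{m+1}\rho^{n-1}e^{q\omega}\,d\omega\ge\frac b3\,e^{qm}\int_0^1\sin^{n-1}\pi\omega\,d\omega.$$
Let $t$ lie in a late slot $M$, so that $s^{-q}\le e^{q(M+1)}$. The preceding $2n$ slots include a run labeled $n,\dots,1$.

By Lemma 5 with $l=1$, every path across these slots costs at least $bC_1s^{-q}$, where $C_1>0$ depends only on $n$ and $q$. Increase $b$ until $bC_1>c$. Since $w\ge s^{1+q/n}$, (13) supplies the polynomial bounds required by Lemma 4. That lemma and Section II-B complete the proof. ∎

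### B. Proof of Theorem 3

Liouville's formula gives $\|\Phi\|^n\ge\det\Phi=\exp(-\int_0^Tk_n)\ge e^{-NB}$.

For the converse, choose disjoint closed intervals $J_n,\dots,J_1$ in $(0,T)$, from left to right, with $\int_{J_i}\ell\ge(1-\varepsilon/3)B/n$. Choose smooth $\chi_i,\phi_i:[0,T]\to[0,1]$ such that:

- $\chi_i=1$ on $J_i$;
- $\phi_i=1$ near the support of $\chi_i$;
- the $\phi_i$ have disjoint compact supports in $(0,T)$.

With $N'=(1-\varepsilon/3)N$, define
$$E_i=(N'\ell)^{\chi_i},\qquad \gamma_i=\phi_iE_i-\sum_{l<i}\dot E_l/E_l.$$
Add fixed gains, supported to the left of all these supports, to obtain compatibility as in Section II-B.

On the support of $\phi_i$, the operator identity $D-\dot E_i/E_i=E_iDE_i^{-1}$ turns (3) into
$$L=\big(D-\dot E_i/E_i\big)^{n-i}D^i+E_i\,D^{n-i}\phi_i\,D^{i-1}.$$
Every derivative of $\ln E_i$ is $O(\ln N)$, so the first operator has coefficients $O(\ln^{n-1}N)$.

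The second operator is $E_i\phi_iD^{n-1}$ plus terms that contain derivatives of $\phi_i$. These terms have coefficients $O(1)$, because $E_i=1$ wherever such a derivative is nonzero. Outside the supports of the $\phi_i$, the feedback gains do not depend on $N$. Hence, for large $N$,
$$1+\|k\|\le N'\ell+O(\ln^{n-1}N)\le N\ell.$$

All barrier gains are at least $-C\ln N$, and $\gamma_i=N'\ell$ on $J_i$. By Lemma 5,
$$W(T,0)\ge(1-\varepsilon/3)^2NB/n-C\ln N.$$
The invertible maps $x\mapsto(h_1,\dots,h_n)$ at $t=0$ and $t=T$ do not depend on $N$. The claim follows from (6), since $(1-\varepsilon/3)^2>1-\varepsilon$. ∎

## VI. Double Integrator Interpretation

For $n=2$ the feedback gains are
$$k_1=\dot\gamma_1+\gamma_1\gamma_2,\qquad k_2=\gamma_1+\gamma_2.$$
Take $q=1$. If both barrier gains equal $c/s^2$, their product dominates and $k_1\sim c^2s^{-4}$. If they take turns, the remaining cost is that of raising $\gamma_1$, which is of order $s^{-3}$.

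The constant can be read off in the same way. With $k_1=\kappa s^{-3}$ and $\gamma_2=0$, we would have $\Gamma_1\sim\kappa/(2s)$. But $h_2$ must also decay, and each pulse of $\gamma_2$ drives $\gamma_1$ almost to zero relative to its previous size. After a pulse at time-to-go $\sigma$, the relative loss in $\Gamma_1$ peaks at $s=\sigma/2$, where it equals one quarter. This leaves $c=3\kappa/8$.

In the design of Theorem 1(b), $k_2=O(s^{-2})=o(k_1)$. For the double integrator with nonnegative barrier gains, $\frac83cs^{-3}$ is therefore the exact threshold for the whole gain vector.

The example in [1] has $T=4$ and $c_1=c_2=0.6$. Before clipping, its position gain is $92.16\,s^{-4}+19.2\,s^{-3}$. The same landing is achievable with $k_1=\kappa s^{-3}$ for every $\kappa>25.6$, and no nonnegative barrier gains achieve it with $\kappa<25.6$. This comparison is asymptotic: in our construction, the constant in the bound on $k_2$ grows as $\kappa$ approaches the threshold.

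## References

[1] I. Abel, D. Steeves, M. Krstić, and M. Janković, "Prescribed-time safety design for a chain of integrators," *American Control Conference*, pp. 4915–4920, 2022. arXiv:2201.09447.

[2] I. Abel, D. Steeves, M. Krstić, and M. Janković, "Prescribed-time safety design for strict-feedback nonlinear systems," *IEEE Trans. Automatic Control*, vol. 69, pp. 1464–1479, 2024.

[3] M. Krstić and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Automatic Control*, vol. 51, pp. 1938–1943, 2006.

[4] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," *American Control Conference*, 2016.

[5] W. Xiao and C. Belta, "Control barrier functions for systems with high relative degree," *IEEE Conference on Decision and Control*, 2019.

[6] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

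[7] I. U. Rehman, M. Labbadi, A. Abadi, and L. Lew Yan Voon, "Robust safety-critical control of integrator chains with mismatched perturbations via linear time-varying feedback," arXiv:2509.26629, 2025.

[8] A. Polyakov and M. Krstić, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," arXiv:2202.07717, 2022.

[9] A. Shakouri, "On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems," *Automatica*, vol. 140, 110173, 2022.

[10] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

[11] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

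[12] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automatic Control*, vol. 25, pp. 755–762, 1980.

[13] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, pp. 412–438, 2007.
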